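# Hiding Test Labels at the Price of Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss values computed on a private test set can reveal its labels, even after noise is added. We ask how much error suffices to rule out every such attack for an arbitrary loss function, and show that sampling error is essentially enough. Let $f$ map labelings in $\mathbb Z_K^N$ to any metric space. If $f$ can be estimated to within $\tau$ from a random $p$-fraction of the labels, then it can be released with pure $O(p\ln(pNK))$-differential privacy and error $O(\tau\ln(pN\ln K))$. No assumption on dimension, linearity or sensitivity is needed, and the privacy parameter is optimal up to a constant. For $k$ real-valued losses the error can be kept at $\tau$, at the cost of a factor $O(\ln k)$ in privacy.

It follows that every estimation problem on a finite domain $X$ that is solvable with $m$ samples is solvable with pure $\varepsilon$-differential privacy from $O(m\ln(m|X|)/\varepsilon)$ samples, with a logarithmic loss in accuracy. The standard general reduction is quadratic in $m$. Our proof shows that an optimal information bottleneck between a dataset and a noisy subsample is automatically private, and that it localizes every quantity the subsample can estimate.

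## 1 Introduction

A curator holds a test set with $N$ secret labels, and a modeler wants to know how well some predictions fit it. The curator replies with scores, such as cross-entropy, a ranking metric or a whole calibration curve. Aggarwal et al. [2] showed that these replies can be dangerous. For many common losses, one well-chosen prediction vector separates the scores of all labelings so widely that a single noisy reply reveals every label. They suggest defending with suitably calibrated differential privacy.

This leaves the curator with a basic question. *For an arbitrary loss function, how much error is enough?* Calibrating to worst-case sensitivity can be very pessimistic, and the cost grows with the number of scores. The error one would hope for is sampling error, which any user of a finite test set already accepts.

The same question arises throughout private statistics. Concept classes on a finite domain $X$ can be learned privately with a factor $O(\ln|X|/\varepsilon)$ more samples than without privacy [14]. Whether this holds for linear queries under pure privacy was an open problem until 2026 [11]. We show that, up to logarithmic factors, it holds for every estimation problem.

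**Overview of Our Results and Techniques.** We call a function *sampling-stable* if it can be estimated from a random $p$-fraction of the labels. Write $n=pN$, and let $K$ be the number of classes.

- **Any metric (Theorem 1).** For every integer $t\ge1$, a function with sampling error $\tau$ can be released with error $(2t+1)\tau$ and pure privacy $\varepsilon=O\big(p\,(n\ln K)^{1/t}\ln(nK)\big)$, at constant confidence. A logarithmic $t$ gives $\varepsilon=O(p\ln(nK))$.
- **Many scores (Theorem 2).** For any $k$ real-valued statistics, one can release a point between the quartiles of each sampling distribution, with $\varepsilon=O(p\ln k\ln(nK))$.
- **Any estimation problem (Theorem 3).** An estimator that uses $m$ samples can be replaced by a private one that uses $O(m\ln(mK)/\varepsilon)$ samples, with error larger by a factor $O(\ln(m\ln K))$.
- **Optimality (Theorem 4).** The bounds $p\ln(nK)$ and $m\ln(mK)/\varepsilon$ are tight up to constants, however large a factor one allows in the error.

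By the minimax theorem, we may assume that the labeling $\sigma$ has a known prior. Let $S$ be a subsample of $\sigma$ with a trace of label noise. We choose a summary $J$ of $\sigma$ to minimize
$$I(J;\sigma)-\kappa\, I(J;S),$$
where $I$ is mutual information and $\kappa>1$. Neither privacy nor the loss function appears in this objective. Privacy follows from the first-order optimality conditions: the summary is an exponential mechanism whose score is a log-likelihood averaged over subsamples, and a given label enters only a $p$-fraction of them.

Accuracy follows from global optimality. Given $J$, passing from $\sigma$ to $S$ shrinks relative entropy to the posterior by a factor $\kappa$. Consider the walk that alternately draws a subsample of the current labeling and a labeling that explains this subsample. It forgets its starting point in logarithmically many steps, while a sampling-stable function moves by at most $2\tau$ per step. So the function is concentrated given $J$.

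**Scope of the Defense.** Privacy holds for all labelings and against arbitrary side information. The mechanisms are not computationally efficient, and the losses must be submitted in one batch. For general metrics some loss in accuracy is unavoidable (Theorem 4), but we do not know whether it must grow with $n$.

**Related Work.** Label inference from loss values was studied in [22, 1, 2], following the reconstruction attacks of Dinur and Nissim [8].

The closest earlier approach to our question is sample-and-aggregate, due to Nissim, Raskhodnikova and Smith [17]. Its guarantees depend on the dimension of the output. Smith [18] used it to match non-private rates for asymptotically normal statistics in low dimension. Smith and Thakurta [19] showed that functions computed *exactly* from a subsample can be released with approximate privacy. Their hypothesis is the case $\tau=0$ of ours. Feldman and Steinke [10] answer many arbitrary statistics by treating each subsample as one record. This allows adaptive queries, but costs a power of either the number of statistics or the subsample size. Recent work improves sample-and-aggregate for monotone statistics [7]. Reductions from robust estimation [4, 13] pay for the volume growth of the output space.

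For an arbitrary metric, the best earlier bound we know combines sample-and-aggregate with the exponential mechanism [15], as in [6]. One selects among the $|X|^m$ possible estimates, using $O(m\ln|X|/\varepsilon)$ blocks of $m$ samples each. For linear queries, Fitzsimons [11] obtained the square-root rate conjectured by Nikolov and Ullman, and Zou [24] obtained it efficiently. Those results are specific to linear queries.

Our objective is the information bottleneck, and the form of its stationary points is due to Tishby, Pereira and Bialek [20]. The convex-envelope method goes back to Witsenhausen and Wyner [23]. Its link to strong data processing is due to Anantharam et al. [3]. Mir [16] observed that optimal rate–distortion channels are exponential mechanisms, and Austin [5] used entropy arguments to split measures into concentrated pieces. Our contribution is to apply these ideas to the noisy subsampling channel, where one optimizer gives both privacy and accuracy in every metric. Our lower bounds are standard packing arguments [12].

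## 2 Reducing Label Privacy to Sampling Stability

Labelings are vectors $\sigma\in\mathbb Z_K^N$, with $K\ge2$. Features and predictions are public and fixed, so a loss is simply a function $f(\sigma)$. We let it take values in any metric space $(\mathcal Y,\rho)$, which covers vectors of scores, curves and distributions. We write $D$ for relative entropy, $H$ for entropy and $h$ for binary entropy, all in nats. Inside $O(\cdot)$, logarithms are taken to be at least $1$. Proofs for this section are in Appendix A, except that of Theorem 1, which is in Appendix B.

**Label Privacy.** We use the definition of Dwork et al. [9].

**Definition 1.** A mechanism $M$ on $\mathbb Z_K^N$ is *$\varepsilon$-private* if $\Pr[M(\sigma)\in E]\le e^\varepsilon\Pr[M(\sigma')\in E]$ for every event $E$ and all $\sigma,\sigma'$ that differ in one label.

If labels are uniform, an attacker who sees the output and all other labels then guesses a given label with probability at most $e^\varepsilon/K$. Taking the "label" to be an entire record, with $K=|X|$, gives ordinary pure differential privacy.

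**Sampling Stability.** Let $0<p<1$. A *$p$-view* of $\sigma$ keeps each label independently with probability $p$ and replaces the others by $\bot$. An *estimator* is a function of the view and of an independent random seed with finitely many values.

**Definition 2.** Let $G\subseteq\mathbb Z_K^N$ be nonempty. A function $f:G\to\mathcal Y$ is *$(p,\tau,\beta)$-stable* if some estimator $A$, run on a $p$-view of $\sigma$, satisfies
$$\Pr[\rho(A,f(\sigma))>\tau]\le\beta\qquad\text{for every }\sigma\in G.$$

The set $G$ restricts only where accuracy is required. Privacy is always required on all of $\mathbb Z_K^N$. Our main result is the following.

**Theorem 1.** *Let $f:G\to\mathcal Y$ be $(p,\tau,\beta)$-stable, with $n=pN\ge1$ and $0<\beta\le1/100$. For every integer $t\ge1$ there is an $\varepsilon$-private mechanism $M$ with*
$$\varepsilon=6p\left(\frac{n\ln K}{\beta}\right)^{1/t}\ln\frac{nK}{\beta}$$
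*such that, for every $\sigma\in G$,*
$$\Pr[\rho(M(\sigma),f(\sigma))>(2t+1)\tau]\le5\beta\ln(1/\beta).$$
*In particular, $t=\lceil\log_2(n\ln K/\beta)\rceil$ gives $\varepsilon\le12p\ln(nK/\beta)$.*

At $\beta=1/100$ the failure probability is below $1/4$. The first step of the proof replaces the worst-case labeling by a random one.

**Proposition 1.** *Fix a finite output set and, for each $\sigma\in G$, a subset of outputs that count as failures. Suppose that for every prior $\mu$ on $G$, some $\varepsilon$-private mechanism fails with probability at most $\gamma$ when $\sigma\sim\mu$. Then one $\varepsilon$-private mechanism fails with probability at most $\gamma$ on every $\sigma\in G$.*

**Role of Label Noise.** Fix $0<\eta\le1$. A *noisy view* is a $p$-view in which each kept label is, independently with probability $\eta$, replaced by a uniform one. Let $W(s\mid\sigma)>0$ be the probability of the noisy view $s$. For a distribution $\nu$ on labelings, let $\nu W$ be the law of the noisy view of $\sigma\sim\nu$, and define
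$$g_\nu(\sigma)=\sum_sW(s\mid\sigma)\ln(\nu W)(s).$$

**Lemma 1.** *For every $\nu$, changing one label changes $g_\nu$ by at most $p\ln(K/\eta)$. Moreover, if $\nu_0$ is uniform, then $D(W(\cdot\mid\sigma)\,\|\,\nu_0W)\le pN\ln K$ for every $\sigma$.*

We will take $\eta$ so small that a typical view contains no noise at all. Releasing a noisy view would therefore expose about $n$ labels. The noise serves only to control the logarithm in $g_\nu$.

## 3 Contractive Priors and Private Release

Both halves of the argument use the following property. Proofs are in Appendix B.

**Definition 3.** A distribution $\mu$ is *$\kappa$-contractive* for a channel $W$ if
$$D(\nu W\|\mu W)\le\frac1\kappa D(\nu\|\mu)$$
for every distribution $\nu$ on the support of $\mu$.

### 3.1 Establishing Privacy

Every prior can be turned into a contractive one by a private observation.

**Lemma 2.** *Let $W$ be the noisy view channel and let $\kappa>0$. Every prior $\mu$ is a finite mixture $\sum_jw_j\mu_j$ of $\kappa$-contractive distributions such that the channel*
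$$Q(j\mid\sigma)=\frac{w_j\exp(\kappa g_{\mu_j}(\sigma))}{\sum_{j'}w_{j'}\exp(\kappa g_{\mu_{j'}}(\sigma))}\tag{1}$$
*satisfies $\mu(\sigma)Q(j\mid\sigma)=w_j\mu_j(\sigma)$. This channel is $2\kappa p\ln(K/\eta)$-private on all of $\mathbb Z_K^N$.*

Thus, if $\sigma\sim\mu$ and $Q$ outputs $j$, the posterior of $\sigma$ is $\mu_j$.

### 3.2 Establishing Accuracy

Under a contractive distribution, every sampling-stable function is concentrated.

**Lemma 3.** *Let $W$ be any channel between finite sets, let $\mu$ be $\kappa$-contractive for it, and let $A$ map its outputs to $\mathcal Y$. Let $0<b<1$ and $u=(1-b)\kappa\ge2$. Suppose that, for some distribution $\pi$ and all $\sigma$ in the support of $\mu$,*
$$D(W(\cdot\mid\sigma)\|\pi)\le R,\qquad \Pr_{S\sim W(\cdot\mid\sigma)}[\rho(A(S),f(\sigma))>\tau]\le b.$$
*Then for every integer $t\ge1$ there is a point $c$ in the range of $A$ with*
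$$\Pr_{\sigma\sim\mu}[\rho(f(\sigma),c)>(2t+1)\tau]\le\frac{Ru^{-t}+2h(b)}{1-b}.$$

The two lemmas give a mechanism for any fixed prior, and Proposition 1 removes the prior.

> **Algorithm 1: PrivRelease$(\sigma;\mu)$**
> 1. Decompose $\mu=\sum_jw_j\mu_j$ as in Lemma 2.
> 2. For each $j$, choose a center $c_j$ for $\mu_j$ as in Lemma 3.
> 3. Draw $j\sim Q(\cdot\mid\sigma)$ and return $c_j$.

Only the last step reads the labels. The channel $Q$ does not depend on $f$, on the estimator or on the metric.

## 4 Many Real-Valued Losses

For a list of real scores we can avoid any loss in accuracy. We also need no stability assumption, because the error adapts to each score and each labeling. Proofs are in Appendix C.

**Theorem 2.** *Let $A_1,\dots,A_k$ be arbitrary real-valued estimators, let $n=pN\ge1$, and let $0<\gamma<1$. There is an $\varepsilon$-private mechanism with*
$$\varepsilon=36p\ln(2k/\gamma)\ln(12nK)$$
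*that, on every $\sigma$ and with probability at least $1-\gamma$, outputs $c_1,\dots,c_k$ satisfying*
$$\Pr[A_l>c_l]<\tfrac34\quad\text{and}\quad\Pr[A_l<c_l]<\tfrac34\qquad\text{for all }l.\tag{2}$$
*The probabilities in (2) are over a fresh $p$-view of $\sigma$ and a fresh seed.*

If $A_l$ lies within $\tau_l(\sigma)$ of a loss $f_l(\sigma)$ with probability at least $3/4$, then (2) forces $|c_l-f_l(\sigma)|\le\tau_l(\sigma)$. The losses need no a priori bound, and the curator need not know the radii $\tau_l(\sigma)$.

For a concrete case, say that a loss has *order $d$* if it is an average, over all $d$-element sets $T\subseteq[N]$, of terms $\ell_T(\sigma_T)\in[0,1]$. Bounded per-example losses have order $1$, and pairwise ranking losses have order $2$.

**Corollary 1.** *There is an absolute constant $C$ such that, for $\alpha,\varepsilon,\gamma\in(0,1)$, any $k$ losses of order $d$ can be released $\varepsilon$-privately, all within $\alpha$ with probability at least $1-\gamma$, provided*
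$$N\ge C\,\frac{d\,\ln(2k/\gamma)\ln(dK/\alpha)}{\alpha^2\varepsilon}.$$

For $d=1$ and constant $\gamma$, this is the known bound of [11], with $\ln(K/\alpha)$ in place of $\ln K$. Applying that result to blocks of $d$ records would give a bound quadratic in $d$.

## 5 One Reduction for Every Estimation Problem

Now let records $(z,y)\in Z\times\mathbb Z_K$ be drawn independently from an unknown distribution $P$ in a family $\mathcal P$. The feature space $Z$ is any countable set. The goal is to estimate a parameter $\psi(P)\in\mathcal Y$. An estimator is $\varepsilon$-private if it satisfies Definition 1 for every fixed vector of features. When $Z$ is a single point, this is ordinary pure differential privacy on a domain of size $K$. Proofs are in Appendix D.

**Theorem 3.** *Suppose that some estimator using $m$ records has error at most $\tau$ with probability at least $2/3$, for every $P\in\mathcal P$. Then for every $0<\varepsilon\le1$ and integer $t\ge1$, some $\varepsilon$-private estimator using*
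$$N=O\!\left(\frac{m\,(m\ln K)^{1/t}\ln(mK)}{\varepsilon}\right)$$
*records has error at most $(6t+9)\tau$ with probability at least $2/3$, for every $P\in\mathcal P$. The implied constant is absolute.*

A constant-factor loss in accuracy thus allows any exponent of $m$ above $1$. A loss of $O(\ln(m\ln K))$ allows $N=O(m\ln(mK)/\varepsilon)$.

The next theorem shows that these overheads are necessary. Its first two parts have $\tau=0$, so no multiplicative loss in accuracy can circumvent them.

**Theorem 4.**

*(a) Whenever $n=pN\ge6$, there is a real-valued $(p,0,1/100)$-stable function whose exact private release with probability $3/4$ requires $\varepsilon\ge\frac p6\ln\frac{nK}{32}$.*

*(b) For every even $m$, there is a parameter that can be found exactly with probability $2/3$ from $m$ records, but for which an $\varepsilon$-private estimator needs $N\ge\frac m{12\varepsilon}\ln\frac{mK}8$ records to do the same.*

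*(c) For $N\ge6$ and $K=N^2$, there is a $(5/N,1,1/100)$-stable function whose private release with error below $3$ and probability $3/4$ requires $\varepsilon\ge\ln(3N/4)$.*

**Concluding Remarks.** Up to logarithmic factors, whatever can be estimated from a random $\varepsilon$-fraction of a test set can be published with pure $\varepsilon$-differential privacy. Three questions remain open. Can the factor $2t+1$ be made constant while keeping the optimal privacy parameter? Does Theorem 2 extend to adaptively chosen losses? For which losses can the mechanism be implemented efficiently?

## References

[1] A. Aggarwal, S. P. Kasiviswanathan, Z. Xu, O. Feyisetan, N. Teissier. Label inference attacks from log-loss scores. ICML, 2021.

[2] A. Aggarwal, S. P. Kasiviswanathan, Z. Xu, O. Feyisetan, N. Teissier. Reconstructing test labels from noisy loss functions. arXiv:2107.03022, 2021.

[3] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

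[4] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. ICML, 2023.

[5] T. Austin. Multi-variate correlation and mixtures of product measures. Kybernetika, 2020.

[6] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. J. ACM, 2013.

[7] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[8] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS, 2003.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[10] V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017.

[11] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

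[13] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.

[14] S. P. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[15] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[16] D. Mir. Information-theoretic foundations of differential privacy. Foundations and Practice of Security, 2012.

[17] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

[18] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC, 2011.

[19] A. Smith, A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.

[20] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[21] J. von Neumann. Zur Theorie der Gesellschaftsspiele. Math. Ann., 1928.

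[22] J. Whitehill. Climbing the Kaggle leaderboard by exploiting the log-loss oracle. AAAI Workshops, 2018.

[23] H. Witsenhausen, A. Wyner. A conditional entropy bound for a pair of discrete random variables. IEEE Trans. Inf. Theory, 1975.

[24] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

---

## A Missing Details from Section 2

**Restatement of Proposition 1.** *A failure bound that can be met privately for each prior on $G$ can be met privately for all $\sigma\in G$ at once.*

*Proof.* The $\varepsilon$-private mechanisms from $\mathbb Z_K^N$ to a fixed finite set are the stochastic matrices satisfying finitely many linear inequalities. They therefore form a compact convex polytope. The failure probability is bilinear in the mechanism and the prior. By the minimax theorem [21],
$$\min_M\max_\mu\Pr[\text{failure}]=\max_\mu\min_M\Pr[\text{failure}]\le\gamma.$$
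Take a minimizing $M$ on the left, and let $\mu$ range over point masses. ∎

**Restatement of Lemma 1.** *The function $g_\nu$ has sensitivity at most $p\ln(K/\eta)$, and $D(W(\cdot\mid\sigma)\|\nu_0W)\le pN\ln K$.*

*Proof.* Let $s,s'$ be views that differ only at position $i$, where neither is $\bot$. Given that a position is kept, each symbol appears there with probability between $\eta/K$ and $1$. Hence $W(s\mid\zeta)\le(K/\eta)W(s'\mid\zeta)$ for every labeling $\zeta$. Averaging over $\zeta\sim\nu$ and exchanging the roles of $s,s'$ gives
$$|\ln(\nu W)(s)-\ln(\nu W)(s')|\le\ln(K/\eta).$$

Now let $\sigma,\sigma'$ differ only at $i$. Couple their noisy views so that they keep the same positions and agree outside $i$. With probability $1-p$ the views are equal. Otherwise the last display applies. This proves the first claim.

For the second, both distributions are products over positions and erase each position with probability $1-p$. Under $\nu_0W$ a kept symbol is uniform. So each position contributes at most $p\ln K$. ∎

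## B Missing Details from Section 3

**Restatement of Lemma 2.** *Every prior is a finite mixture of $\kappa$-contractive distributions, which are the posteriors of the $2\kappa p\ln(K/\eta)$-private channel (1).*

*Proof.* Let $\Sigma$ be the support of $\mu$ and let $\Delta$ be the simplex of distributions on $\Sigma$. Define the continuous function
$$\Phi(\nu)=\kappa H(\nu W)-H(\nu),\qquad\nu\in\Delta.$$

*Step 1: the decomposition.* The convex hull of the graph of $\Phi$ is compact. Hence the lower convex envelope $\check\Phi$ is attained at $\mu$ by a finite mixture:
$$\mu=\sum_jw_j\mu_j,\qquad\check\Phi(\mu)=\sum_jw_j\Phi(\mu_j),\qquad w_j>0.$$
Since $\mu$ lies in the relative interior of $\Delta$, the convex function $\check\Phi$ has a supporting affine function there. On $\Delta$ we can write it as $\langle\lambda,\nu\rangle$ for some $\lambda\in\mathbb R^\Sigma$. Put
$$F(\nu)=\Phi(\nu)-\langle\lambda,\nu\rangle.$$
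Then $F\ge0$ on $\Delta$ and $\sum_jw_jF(\mu_j)=0$. So $F(\mu_j)=0$ for all $j$, and each $\mu_j$ minimizes $F$.

*Step 2: the form of the components.* All entries of $W$ are positive, so $H(\nu W)$ is smooth on $\Delta$. If $\mu_j(\sigma)=0$ for some $\sigma\in\Sigma$, then
$$F((1-x)\mu_j+x\delta_\sigma)=x\ln x+O(x)<0$$
for small $x>0$, a contradiction. Thus $\mu_j$ is in the relative interior of $\Delta$. At an interior point,
$$\frac{\partial F}{\partial\nu(\sigma)}=-\kappa(g_\nu(\sigma)+1)+\ln\nu(\sigma)+1-\lambda(\sigma).$$
At a minimizer this is independent of $\sigma$. So there is a constant $a_j$ with
$$\ln\mu_j(\sigma)=\lambda(\sigma)+\kappa g_{\mu_j}(\sigma)+a_j\qquad(\sigma\in\Sigma).\tag{3}$$

*Step 3: contraction.* For $\nu\in\Delta$, equation (3) and the definition of $g$ give
$$D(\nu\|\mu_j)=-H(\nu)-\langle\lambda,\nu\rangle-\kappa\langle g_{\mu_j},\nu\rangle-a_j,$$
$$D(\nu W\|\mu_jW)=-H(\nu W)-\langle g_{\mu_j},\nu\rangle.$$
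Therefore
$$D(\nu\|\mu_j)-\kappa D(\nu W\|\mu_jW)=F(\nu)-a_j.$$
Taking $\nu=\mu_j$ shows that $a_j=0$. Since $F\ge0$, the distribution $\mu_j$ is $\kappa$-contractive.

*Step 4: privacy.* By (3), $w_j\mu_j(\sigma)=e^{\lambda(\sigma)}w_j\exp(\kappa g_{\mu_j}(\sigma))$ on $\Sigma$. Dividing by the sum over $j$ gives $w_j\mu_j(\sigma)/\mu(\sigma)=Q(j\mid\sigma)$.

Formula (1) defines $Q$ on every labeling, including those outside $\Sigma$. By Lemma 1, changing one label changes the logarithm of its numerator by at most $\kappa p\ln(K/\eta)$. The same holds for its denominator. ∎

**Restatement of Lemma 3.** *Under the stated hypotheses, some ball of radius $(2t+1)\tau$, centered in the range of $A$, misses $f(\sigma)$ with probability at most $(Ru^{-t}+2h(b))/(1-b)$.*

*Proof.* All labelings below are in the support of $\mu$.

*Step 1: removing bad views.* Let $V(\cdot\mid\sigma)$ be $W(\cdot\mid\sigma)$ conditioned on the event $\rho(A(S),f(\sigma))\le\tau$. This event has probability at least $1-b$, so $W=(1-b)V+bV'$ for some channel $V'$.

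For any input distribution $\nu$ and any output distribution $\pi'$,
$$(1-b)D(\nu V\|\pi')+bD(\nu V'\|\pi')=D(\nu W\|\pi')+I(B;S).$$
Here $B$ is a Bernoulli$(b)$ variable, and $S$ has law $\nu V$ if $B=0$ and $\nu V'$ if $B=1$. Since $I(B;S)\le h(b)$,
$$D(\nu V\|\pi')\le\frac{D(\nu W\|\pi')+h(b)}{1-b}.\tag{4}$$

*Step 2: the walk.* Let $\Pi(\sigma,s)=\mu(\sigma)V(s\mid\sigma)$. Define a Markov chain
$$\sigma^{(0)},S_0,\sigma^{(1)},S_1,\dots,\sigma^{(t)},S_t$$
by drawing $\sigma^{(0)}\sim\mu$, then $S_r\sim V(\cdot\mid\sigma^{(r)})$, then $\sigma^{(r+1)}\sim\Pi(\cdot\mid S_r)$. Each adjacent labeling and view have joint law $\Pi$. The corresponding values of $f$ and $A$ are therefore within $\tau$. By the triangle inequality, with probability $1$,
$$\rho(f(\sigma^{(0)}),A(S_t))\le(2t+1)\tau.\tag{5}$$

*Step 3: the walk forgets its start.* Let $I_r=I(\sigma^{(0)};S_r)$, and let $\nu_r$ be the conditional law of $\sigma^{(r)}$ given $\sigma^{(0)}$. The conditional law of $S_r$ is then $\nu_rV$. For every fixed $\pi'$,
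$$I_r=\mathbb E\,D(\nu_rV\|\pi')-D(\mu V\|\pi')\le\mathbb E\,D(\nu_rV\|\pi'),$$
whenever the right side is finite. For $r=0$, taking $\pi'=\pi$ and using (4) gives $I_0\le(R+h(b))/(1-b)$.

For $r\ge1$, take $\pi'=\mu W$. By (4) and contractivity,
$$I_r\le\frac{\mathbb E\,D(\nu_rW\|\mu W)+h(b)}{1-b}\le\frac{\kappa^{-1}\,\mathbb E\,D(\nu_r\|\mu)+h(b)}{1-b}.$$
Since $\sigma^{(r)}\sim\mu$, we have $\mathbb E\,D(\nu_r\|\mu)=I(\sigma^{(0)};\sigma^{(r)})$. By data processing this is at most $I_{r-1}$. Thus $I_r\le I_{r-1}/u+h(b)/(1-b)$. As $u\ge2$, summing the geometric series gives
$$I_t\le\frac{Ru^{-t}+2h(b)}{1-b}.\tag{6}$$

*Step 4: choosing a center.* Let $E$ be the set of pairs $(\sigma,s)$ with $\rho(f(\sigma),A(s))\le(2t+1)\tau$, and let $q$ be its probability under the product measure $\mu\otimes\mu V$. The quantity $I_t$ is the divergence of the law of $(\sigma^{(0)},S_t)$ from this product measure. By (5), that law gives $E$ probability $1$. Data processing yields
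$$I_t\ge\ln(1/q)\ge1-q.$$
By averaging, some fixed $s$ satisfies $\Pr_{\sigma\sim\mu}[(\sigma,s)\notin E]\le I_t$. Take $c=A(s)$ and apply (6). ∎

**Proof of Theorem 1.** Let $A$ witness stability. Set
$$\eta=\beta/n,\qquad b=2\beta,\qquad R=n\ln K,\qquad\kappa=3(R/\beta)^{1/t}.$$
Under the natural coupling, a noisy view differs from a $p$-view with probability at most $Np\eta=\beta$. So for $\sigma\in G$, the estimator $A$ has error above $\tau$ on a noisy view with probability at most $b$.

Fix a prior $\mu$ on $G$ and apply Lemma 2. The channel $Q$ is $\varepsilon$-private for the stated value $\varepsilon=2\kappa p\ln(K/\eta)$.

Append the seed of $A$ to the output of $W$. The seed is independent of the labeling, so this changes none of the divergences in Definition 3 or Lemma 1. Since $R/\beta\ge1$, we have $u=(1-b)\kappa\ge2$ and $Ru^{-t}\le\beta$. Lemma 3 therefore applies to every $\mu_j$. Using $h(x)\le x\ln(e/x)$, it gives a center $c_j$ whose failure probability under $\mu_j$ is at most
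$$\frac{\beta+2h(2\beta)}{1-2\beta}\le\frac{\beta\,(4\ln(1/\beta)+2.23)}{0.98}\le5\beta\ln(1/\beta).$$

Algorithm 1 post-processes $Q$, so it is $\varepsilon$-private. Given $j$, the labeling has law $\mu_j$, so the algorithm meets the same failure bound under $\mu$. Its output lies in the range of $A$, a finite set that does not depend on $\mu$. Proposition 1 completes the proof. ∎

## C Missing Details from Section 4

**Proof of Theorem 2.** Set $\eta=1/(12n)$ and $\kappa=18\ln(2k/\gamma)$. Fix any prior and apply Lemma 2, which gives the stated privacy parameter. Append the seeds to the output of $W$ as before. After drawing $j$ from $Q$, output for each $l$ a median $c_l$ of $A_l$ under $\mu_jW$, chosen in the range of $A_l$.

Fix $j$ and $l$. Let $B$ be the set of labelings for which $\Pr[A_l>c_l]\ge3/4$ on a $p$-view. Suppose $\mu_j(B)>0$, and let $\nu=\mu_j(\cdot\mid B)$. A noisy view differs from a $p$-view with probability at most $1/12$. So the event $A_l>c_l$ has probability at least $2/3$ under $\nu W$, and at most $1/2$ under $\mu_jW$. Pinsker's inequality and contractivity give
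$$\frac1{18}\le D(\nu W\|\mu_jW)\le\frac1\kappa D(\nu\|\mu_j)=\frac1\kappa\ln\frac1{\mu_j(B)}.$$
Hence $\mu_j(B)\le\gamma/(2k)$. The same argument applies to the event $A_l<c_l$.

By a union bound, (2) fails with probability at most $\gamma$ under each $\mu_j$, and hence under the prior. Apply Proposition 1 with $G=\mathbb Z_K^N$. ∎

**Proof of Corollary 1.** Let $q=\lceil2/\alpha^2\rceil$, $n=10qd$ and $p=n/N$. For large $C$ we have $p<1$. By a Chernoff bound, a $p$-view keeps at least $qd$ labels except with probability $e^{-n/8}\le1/8$.

When it does, draw $q$ independent uniform $d$-element subsets of $[N]$, and map their union into the kept positions by a uniformly random injection. Given its size, the set of kept positions is uniform. The injection is therefore a uniform injection into $[N]$, and the $q$ images are again independent uniform $d$-element sets.

All labels in these sets are visible. Let $A_l$ be the average of the corresponding $q$ terms of the $l$th loss, or $0$ if too few labels were kept. By Chebyshev's inequality, its error exceeds $\alpha$ with probability at most $1/8+1/(4q\alpha^2)\le1/4$.

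Theorem 2 now gives the required accuracy. Its privacy parameter is $36(n/N)\ln(2k/\gamma)\ln(12nK)$. Since $n\le30d/\alpha^2$, this is at most $\varepsilon$ for large $C$. ∎

## D Missing Details from Section 5

**Proof of Theorem 3.** Let $B$ be the given estimator. Put
$$n=400m,\qquad N=\left\lceil\frac{6n(100n\ln K)^{1/t}\ln(100nK)}{\varepsilon}\right\rceil,\qquad p=n/N.$$

For each feature vector, define an estimator $A$ on views as follows. Split the first $200m$ kept records into $200$ groups of size $m$, and run $B$ independently on each. Return one of the results that lies within $2\tau$ of more than half of them. If there are too few records or no such result, return a fixed default.

If more than half of the results lie within $\tau$ of $\psi(P)$, then $A$ lies within $3\tau$ of $\psi(P)$. The kept positions are independent of the data. So Chernoff's and Hoeffding's inequalities give, over the data, the view and the seeds,
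$$\Pr[\rho(A,\psi(P))>3\tau]\le e^{-n/8}+e^{-200/18}\le10^{-4}.\tag{7}$$

Fix the features. Call $c\in\mathcal Y$ *central* for $\sigma$ if $\Pr[\rho(A,c)>3\tau]\le1/100$ on a $p$-view of $\sigma$. Let $G$ be the set of labelings that have a central point, and let $f(\sigma)$ be one such point. Neither $G$ nor $f$ depends on $P$.

If $G$ is empty, output a constant. Otherwise $f$ is $(p,3\tau,1/100)$-stable, and we use the mechanism of Theorem 1. By the choice of $N$ it is $\varepsilon$-private. On $G$, its output is within $3(2t+1)\tau$ of $f(\sigma)$ with probability at least $3/4$.

By (7) and Markov's inequality, $\psi(P)$ is central for the observed data with probability at least $0.99$. In that case $\sigma\in G$. Any two central points are within $3\tau$ of a common value of $A$, so $\rho(f(\sigma),\psi(P))\le6\tau$. The total error is therefore at most $(6t+9)\tau$ with probability at least $0.99\cdot3/4>2/3$. ∎

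**Proof of Theorem 4.** We use the fact that changing $L$ labels changes the probability of any output event by a factor of at most $e^{\varepsilon L}$.

*(a)* Let $L=\lceil5/p\rceil\le6/p$, and choose $\lfloor N/L\rfloor\ge n/12$ disjoint blocks of $L$ positions. Let $G$ consist of the labelings that equal a nonzero constant on one block and vanish elsewhere. Then $|G|\ge nK/24$. Let $f:G\to\mathbb R$ be injective.

A view identifies $\sigma\in G$ unless it misses the nonzero block, which has probability at most $e^{-5}<1/100$. So $f$ is $(p,0,1/100)$-stable.

Every $\sigma\in G$ differs from the zero labeling in $L$ positions. On the zero labeling, an accurate mechanism therefore outputs each of the $|G|$ values of $f$ with probability at least $\frac34e^{-\varepsilon L}$. These probabilities sum to at most $1$, so $\varepsilon L\ge\ln(nK/32)$.

*(b)* Let the feature be uniform on $[m/2]$. For $z_0\in[m/2]$ and $a\ne0$, let the label be $a$ when the feature is $z_0$, and $0$ otherwise. The parameter is $(z_0,a)$, in the discrete metric. It is revealed by $m$ records with probability at least $1-e^{-2}>2/3$.

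Among $N$ records, more than $12N/m$ labels are nonzero with probability at most $1/6$. So with probability at least $1/2$, an accurate private estimator succeeds and at most $12N/m$ labels are nonzero. Given random features and all-zero labels, it must therefore output each $(z_0,a)$ with probability at least $\frac12e^{-12\varepsilon N/m}$. Summing over the at least $mK/4$ parameters proves the bound.

*(c)* Let $\mathcal Y$ be the bipartite graph on labelings and pairs $(i,a)\in[N]\times\mathbb Z_K$ in which $\sigma$ is adjacent to each $(i,\sigma_i)$, with the shortest-path metric. Let $f(\sigma)=\sigma$. Returning any kept pair gives error $1$, except with probability at most $e^{-5}$. So $f$ is $(5/N,1,1/100)$-stable.

Each point of $\mathcal Y$ specifies at most one guess for each label. If it is at distance below $3$ from $\sigma$, at least one guess is correct. For uniform $\sigma$, an $\varepsilon$-private mechanism guesses a given label correctly with probability at most $e^\varepsilon/K$, as one sees by comparing with the labeling in which that label is $0$. Hence $3/4\le Ne^\varepsilon/K=e^\varepsilon/N$. ∎
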